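# Path Dependent Laws of Large Numbers for Nonlinear Functionals in Three Regimes of Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Observations are drawn from distributions that depend on the past and are restricted only by a bound $\rho_k$ on their drift in total variation. They are averaged with deterministic Robbins–Monro steps $\sigma_k$ such that $\sigma_{k+1}/\sigma_k\to1$. Among Borel functionals that are uniformly continuous in total variation, we determine which can be estimated consistently at the averaged distribution, by any estimator, in three regimes. If $\rho_k=o(\sigma_k)$ and $\sum\rho_k=\infty$, a uniform law for independent samples is necessary and sufficient. If $\rho_k\to0$ and $\liminf\rho_k/\sigma_k>0$, the functional must in addition be, on finitely supported distributions, a uniformly continuous function of the expectations of a Glivenko–Cantelli class. If $\liminf\rho_k>0$, the class must be sequential Glivenko–Cantelli, which is equivalent to the existence of a smooth convex Lyapunov function. Each condition makes the plug-in estimator converge almost surely. Applications concern optimal values, probability functions, risk functions and rank statistics.

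## 1 Introduction

Many quantities in stochastic optimization are nonlinear functionals $T(P)$ of a probability distribution. The basic one is the optimal value

$$F^*(P)=\inf_{x\in X}\int f(x,\theta)\,P(d\theta). \tag{1}$$

In Monte Carlo optimization the observation $\theta^k$ is simulated from a distribution $P_k=P(x^k,\cdot)$, where $x^k$ depends on the past and need not converge. Averaging with steps $\sigma_k$ produces two measures,

$$\widehat P_k=(1-\sigma_k)\widehat P_{k-1}+\sigma_k\delta_{\theta^k},\qquad \overline P_k=(1-\sigma_k)\overline P_{k-1}+\sigma_kP_k . \tag{2}$$

Only the first is observed. For $\sigma_k=1/k$ both are arithmetic means. If $T$ takes values in a metric space $(Y,d)$, the natural law of large numbers is

$$\lim_k d\big(T(\widehat P_k),T(\overline P_k)\big)=0\quad\text{a.s.} \tag{3}$$

Often all that is known about the path is a bound on its drift,

$$|P_{k+1}-P_k|\le\rho_k, \tag{4}$$

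where $|\cdot|$ is the total variation norm. Such a bound holds when $P(x,\cdot)$ is Lipschitz in $x$ for this norm and the optimization steps are of order $\rho_k$. For which $T$ does (4) imply (3)? When (3) fails, can another estimator succeed?

Ermoliev and Norkin [7] proved (3) for finite dimensional means by a stochastic Lyapunov method. They showed that the current mean is tracked when its drift is $o(\sigma_k)$, and they treated risk functions by substituting tracked means into an outer function.

For infinitely many means at once, the answer is known in two extreme cases. By a *class* we mean a nonempty, uniformly bounded family $\mathcal G$ of real functions of $\theta$. For a finitely supported signed measure $y$, put $yg=\int g\,dy$ and $\|y\|_{\mathcal G}=\sup_{g\in\mathcal G}|yg|$. Define

$$\gamma_n^*(\mathcal G)=\sup\ \mathbf E\Big\|\frac1n\sum_{s=1}^n(\delta_{\xi^s}-Q_s)\Big\|_{\mathcal G}. \tag{5}$$

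The supremum is over adapted sequences $\xi^s$ on finite probability spaces, and $Q_s$ is the conditional distribution of $\xi^s$ given the past. Let $\gamma_n(\mathcal G)$ be the same supremum over independent identically distributed (i.i.d.) sequences, with $Q_s$ their common distribution. These definitions require no measurability of $\mathcal G$. We call $\mathcal G$ *Glivenko–Cantelli* (GC) if $\gamma_n\to0$, and *sequential GC* if $\gamma_n^*\to0$.

**Theorem 1.1** (see [16], [1]). *A class is GC if and only if its fat-shattering dimension is finite at every scale. For indicator functions this means finite Vapnik–Chervonenkis dimension.*

**Theorem 1.2** (see [13], and also [2], [5]). *A class is sequential GC if and only if its sequential fat-shattering dimension is finite at every scale. For indicator functions this means finite Littlestone dimension.*

Both theorems concern maps that are linear in $P$. So do the results of Pisier [11] and Beauzamy [4], which relate martingale inequalities to uniformly convex and smooth norms. Learning of Vapnik–Chervonenkis classes under drift in total variation is studied in [3]. For nonlinear functionals, empirical and optimal estimators have been compared under independent sampling [15], [8]. In that setting a nonlinear law need not come from a uniform linear one. For example, convex stochastic programs in Hilbert space can be solved from samples although uniform convergence fails [14]. We know of no earlier characterization for nonlinear functionals of path dependent observations.

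We give such a characterization for Borel functionals that are uniformly continuous in total variation, in three regimes of drift. The main finding is that *path dependence forces linear structure*. Once the drift is at least of the order of $\sigma_k$, every functional that can be estimated at all is, on finitely supported distributions, a uniformly continuous function of means that obey a uniform law of large numbers. Thus the substitution device of [7], with infinitely many means allowed, covers everything that is possible. For nonvanishing drift, a Lyapunov function necessarily exists as well.

The results are distribution-free: all conditional distributions satisfying (4) are allowed, with respect to arbitrary flows of σ-algebras. Restricted families of distributions, and the unbounded means permitted in [7], are not treated. Section 2 states the theorems, Section 3 gives examples that separate the three regimes, and Section 4 contains the proofs.

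## 2 Laws of Large Numbers for Nonlinear Functionals

Let $\Theta$ be a standard Borel space, $\mathcal P$ the set of probability measures on it, and $\mathcal P_0\subset\mathcal P$ the finitely supported ones. The total variation norm is normalized so that $|P|=1$ for $P\in\mathcal P$. Let the deterministic steps satisfy $\sigma_1=1$, $0<\sigma_k<1$ for $k\ge2$, and

$$\sum_k\sigma_k=\infty,\qquad\sum_k\sigma_k^2<\infty,\qquad\lim_k\sigma_{k+1}/\sigma_k=1. \tag{6}$$

Let $T:\mathcal P\to Y$ be a Borel map into a separable metric space. Replacing $d$ by $\min(1,d)$, we assume $d\le1$. Throughout we also assume

$$\omega(u):=\sup\{d(T(P),T(Q)):|P-Q|\le u\}\longrightarrow0\quad\text{as }u\to0. \tag{7}$$

A *process* is a sequence $\theta^k$ adapted to some flow of σ-algebras $\mathcal F_k$, together with the conditional distributions $P_k$ of $\theta^k$ given $\mathcal F_{k-1}$. It is *admissible* if (4) holds a.s. The numbers $\rho_k\in[0,2]$ are fixed, and $\rho_k\equiv2$ imposes no restriction. We consider three regimes:

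* **I.** $\rho_k/\sigma_k\to0$ and $\sum_k\rho_k=\infty$.
* **II.** $\rho_k\to0$ and $\liminf_k\rho_k/\sigma_k>0$.
* **III.** $\liminf_k\rho_k>0$.

They exhaust all cases with $\sum\rho_k=\infty$ in which $\rho_k$ and $\rho_k/\sigma_k$ have limits, finite or infinite. For $\sigma_k=1/k$, every drift $\rho_k\sim ck^{-a}$ with $c>0$ and $0<a\le1$ belongs to regime II.

Let $L_n$ be the empirical measure of $n$ independent draws from $P$, and put

$$a_n=\sup_{P\in\mathcal P}\mathbf E\,d(T(L_n),T(P)). \tag{8}$$

Call $T$ *$\mathcal G$-continuous* if its restriction to $\mathcal P_0$ is uniformly continuous with respect to $\|\cdot\|_{\mathcal G}$. Consider the following conditions.

* **(A)** $a_n\to0$.
* **(B)** (A) holds, and $T$ is $\mathcal G$-continuous for some GC class $\mathcal G$.
* **(C)** (A) holds, and $T$ is $\mathcal G$-continuous for some sequential GC class $\mathcal G$.

An *estimator* $\tau_k$ is a Borel function of $\theta^1,\dots,\theta^k$ and an independent random seed.

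**Theorem 2.1** *Assume (6), (7). In each of the regimes I, II, III the following statements are equivalent.*

*(a) There are estimators such that $d(\tau_k,T(\overline P_k))\to0$ in probability for every admissible process.*

*(b) The law (3) holds for every admissible process.*

*(c) Condition (A) holds in regime I, condition (B) in regime II, and condition (C) in regime III.*

The conditions involve neither $\sigma_k$ nor $\rho_k$. In particular, an arbitrarily small constant drift excludes exactly the same functionals as unrestricted dependence.

**Corollary 2.1** *In regime I, Theorem 2.1 remains true with the current value $T(P_k)$ in place of $T(\overline P_k)$.*

**Corollary 2.2** *Assume (6). Let $0\le f\le1$ and let the optimal value (1) be Borel. In regime II (respectively III), statement (a) holds for $F^*$ if and only if (A) holds and, for every $\epsilon>0$, there is a GC (respectively sequential GC) class $\mathcal H$ with*

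$$F^*(P)\le\inf_{h\in\mathcal H}Ph\le F^*(P)+\epsilon,\qquad P\in\mathcal P_0. \tag{9}$$

In these two regimes, therefore, an optimal value can be estimated only if it is approximated by the values of programs that have uniform convergence.

**Remark 2.1** Coupling two samples gives

$$\omega(u)\le2a_n+nu, \tag{10}$$

so (A) implies (7). For real valued $T$, condition (A) says that $T$ is a uniform limit of polynomials $\int h\,dP^{\otimes n}$ with bounded Borel kernels. Indeed, (7) makes $T$ bounded, and $\mathbf E\,T(L_n)$ is such a polynomial. Conversely, polynomials satisfy (A), and (A) is preserved by uniform limits.

**Remark 2.2** $\mathcal G$-continuity means that $T(P)=r(\int G\,dP)$ on $\mathcal P_0$, where $G(\theta)=(g(\theta))_{g\in\mathcal G}$ and $r$ is uniformly continuous in the supremum norm. No such representation is assumed in statement (a). The proof constructs it from the mere existence of an estimator.

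The next result is a converse to the Lyapunov method of [7]. Let $E_0$ be the space of finitely supported signed measures of total mass zero. A *Lyapunov function for $T$* is a convex even function $V:E_0\to[0,\infty)$ with $V(0)=0$ and $|V(y)-V(y')|\le|y-y'|$, such that

$$\sup_y\,[V(y+h)+V(y-h)-2V(y)]=o(|h|)\quad\text{as }|h|\to0, \tag{11}$$

$$\sup\{d(T(P),T(Q)):P,Q\in\mathcal P_0,\ V(P-Q)\le u\}\to0\quad\text{as }u\to0. \tag{12}$$

**Theorem 2.2** *Assume (6), (7). In regime III, statement (a) holds if and only if (A) holds and $T$ has a Lyapunov function.*

The necessity parts depend on a linearization principle in which processes play no role. Fix a point $o\in\Theta$. For $\mu,\nu\in\mathcal P_0$, $\eta\ge0$ and $0<t<1-\eta$, put

$$D_{\eta,t}(\mu,\nu)=\sup_{R\in\mathcal P_0}d\big(T(\eta\delta_o+t\mu+(1-\eta-t)R),\ T(\eta\delta_o+t\nu+(1-\eta-t)R)\big).$$

This is the largest effect of exchanging a small amount of $\mu$ for $\nu$.

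**Theorem 2.3** *Assume (A). Let $\mathcal E_i$, with $i$ in any index set, be families of random pairs $(\mu,\nu)\in\mathcal P_0^2$, each pair taking finitely many values. Suppose that for every $\eta\in(0,1)$ and all sufficiently small $t>0$,*

$$\inf_i\sup_{(\mu,\nu)\in\mathcal E_i}\mathbf E\,D_{\eta,t}(\mu,\nu)=0. \tag{13}$$

*Then there is a class $\mathcal G$, bounded by 1, such that $T$ is $\mathcal G$-continuous and*

$$\inf_i\sup_{(\mu,\nu)\in\mathcal E_i}\mathbf E\|\mu-\nu\|_{\mathcal G}=0. \tag{14}$$

The construction also preserves polynomial rates, although the exponent may change.

**Theorem 2.4** *Let $\sigma_k=1/k$, and let $b_n$ be the supremum of $\mathbf E\,d(T(\widehat P_n),T(\overline P_n))$ over all processes. Then $b_n=O(n^{-\alpha})$ for some $\alpha>0$ if and only if there are a class $\mathcal G$ and constants $C$ and $\beta\in(0,1]$ such that*

$$a_n+\gamma_n^*(\mathcal G)\le Cn^{-\beta},\qquad d(T(P),T(Q))\le C\|P-Q\|_{\mathcal G}^{\beta}\quad(P,Q\in\mathcal P_0). \tag{15}$$

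## 3 Applications

**Example 3.1 Optimal values of convex programs.** This example satisfies (A) but not (B). It is modeled on the constructions in [14].

Let $X$ be the unit ball of a Hilbert space with an orthonormal basis $e_I$ indexed by the finite subsets $I\subset\mathbb N$. Let $\Theta$ consist of the integers $i\in\mathbb N$ and the sets $I$. Define

$$f(x,i)=\sup_{I\ni i}|\langle x,e_I\rangle|,\qquad f(x,I)=\|x-e_I\|.$$

These functions are convex and 1-Lipschitz in $x$, with values in $[0,2]$. The projected subgradient method with step $n^{-1/2}$, started at 0, satisfies (see [17])

$$\frac1n\sum_{s=1}^nf(x^s,\theta^s)\le F^*(L_n)+n^{-1/2}.$$

For i.i.d. observations the left side has mean at least $F^*(P)$. Evaluating at a nearly optimal $x$ gives $\mathbf E(F^*(L_n)-F^*(P))^+\le n^{-1/2}$. Hence $a_n\le3n^{-1/2}$.

For $P$ concentrated on $\mathbb N$, the Lipschitz property gives $F^*(\frac12P+\frac12\delta_I)=\frac12P(I)$. Let $P$ be uniform on $2n$ integers, and let $\mathcal G$ be any GC class. Choose a realization of $L_n$ with $\|L_n-P\|_{\mathcal G}\le\gamma_n(\mathcal G)$, and let $I$ be its support. The values of $F^*$ at $\frac12L_n+\frac12\delta_I$ and $\frac12P+\frac12\delta_I$ differ by at least $1/4$. So (B) fails.

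This optimal value can be tracked when $\rho_k=o(\sigma_k)$. If $\rho_k=c\sigma_k$, however small $c>0$ is, no estimator of $F^*(\overline P_k)$ is consistent on all admissible processes.

**Example 3.2 Minimization of a failure probability.** Let $\theta=(u,\pm)$ with $u\in\mathbb R$. A decision $x\in\mathbb R$ fails on $(u,+)$ if $x<u$, and on $(u,-)$ if $x\ge u$. Let $F^*$ be the least probability of failure. The failure sets form a Vapnik–Chervonenkis class, so (B) holds. Hence (3) is valid under every vanishing drift.

Now use the familiar bisection argument. Let $u_k$ be the midpoint of the interval of decisions in $[0,1)$ that have not yet failed, and let $P_k$ give equal mass to $(u_k,+)$ and $(u_k,-)$. Then $F^*(\widehat P_k)=0$ and $F^*(\overline P_k)=1/2$, so (C) fails. By Theorem 2.1, every constant positive drift defeats every estimator.

**Example 3.3 Risk functions.** As in [7], consider

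$$R(x,P)=\int r\Big(x,\int g(x,\theta')P(d\theta'),\theta\Big)P(d\theta).$$

Let $X$ be a compact metric space, and let $g$ take values in a compact convex set $Z\subset\mathbb R^m$. Suppose that $g$ and $r$ are bounded and Borel, and that $g(\cdot,\theta)$ and $r(\cdot,\cdot,\theta)$ form equicontinuous families. The functions $g_i(x,\cdot)$ and $r(x,z,\cdot)$ form a class that is totally bounded in the supremum norm. Therefore $T(P)=R(\cdot,P)\in C(X)$ satisfies (C). The law (3) then holds uniformly in $x$, without any restriction on drift.

**Example 3.4 Pairwise statistics.** Let $T(P)=\iint h\,dP\,dP$ with a bounded symmetric Borel kernel, and let $\mathcal H$ consist of the sections $h_u=h(u,\cdot)$. Condition (A) always holds.

Condition (B) holds if and only if $\mathcal H$ is GC, and (C) holds if and only if $\mathcal H$ is sequential GC. One direction follows from $|T(P)-T(Q)|\le2\|P-Q\|_{\mathcal H}$. The other follows from

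$$\tfrac12(P-Q)h_u=T(\tfrac12P+\tfrac12\delta_u)-T(\tfrac12Q+\tfrac12\delta_u)-\tfrac14(T(P)-T(Q)),$$

which shows that $\mathcal G$-continuity makes $\|P-Q\|_{\mathcal H}$ small whenever $\|P-Q\|_{\mathcal G}$ is small.

For instance, the sections of the kernel of Kendall's rank correlation are built from quadrants, and their restrictions to a line include all threshold functions. This statistic can therefore be estimated in regimes I and II, but not in regime III.

## 4 Proofs

Write

$$\lambda_{sk}=\sigma_s\prod_{i=s+1}^k(1-\sigma_i),\qquad \Lambda_s=\sum_{i\le s}\lambda_{ik}=\prod_{i=s+1}^k(1-\sigma_i),\qquad v_k=\sum_{s\le k}\lambda_{sk}^2 .$$

The dependence of $\Lambda_s$ on $k$ is suppressed. The numbers $\lambda_{sk}$ are the weights in (2), and $\max_s\lambda_{sk}\to0$. After rescaling, we may assume that the classes in (B) and (C) are bounded by 1.

Two standard facts are used repeatedly.

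* *Scalar law* ([7], Theorem 2.1). If the steps lie in $[0,1]$ and satisfy the first two conditions of (6), then $\sum_s\lambda_{sk}\chi_s\to0$ a.s. for uniformly bounded martingale differences $\chi_s$.
* *Maximal coupling.* Given $\mathcal F_{k-1}$-measurable distributions $Q_k$, one can enlarge the space and the flow to carry variables $\xi^k$ with conditional distributions $Q_k$ and $\mathbf P\{\xi^k\ne\theta^k\mid\mathcal F_{k-1}\}=|P_k-Q_k|/2$.

The first lemma uses the classical comparison of sampling with and without replacement (see [6]).

**Lemma 4.1** *Let $\mu=\sum_iw_i\mu_i$ be a finite convex combination of independent random probability measures. Put $\overline\mu=\mathbf E\mu$ and $v=\sum_iw_i^2$. For every $m$,*

$$\mathbf E\,d(T(\mu),T(\overline\mu))\le2a_m+m^2v. \tag{16}$$

*Under (A), $\mathbf P\{d(T(\mu),T(\overline\mu))>\epsilon\}\le C_\epsilon v$, where $C_\epsilon$ depends only on $T$ and $\epsilon$.*

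**Proof.** Let $\Phi(P)$ be the mean of $d(T(L_m),T(\overline\mu))$ under sampling from $P$. Then

$$|\Phi(P)-d(T(P),T(\overline\mu))|\le a_m,\qquad|\Phi(P)-\Phi(Q)|\le m|P-Q|/2.$$

Expand $\mu^{\otimes m}$ over $m$-tuples of indices. The terms with distinct indices have as expectations the corresponding terms of $\overline\mu^{\otimes m}$. The other terms have total weight at most $m^2v$. Therefore

$$\mathbf E\Phi(\mu)\le\Phi(\overline\mu)+m^2v\le a_m+m^2v,$$

which proves (16).

Replacing $\mu_i$ changes $\Phi(\mu)$ by at most $mw_i$, so the Efron–Stein inequality gives $\operatorname{Var}\Phi(\mu)\le m^2v$. Choose $m$ with $a_m\le\epsilon/4$. If $m^2v\le\epsilon/4$, Chebyshev's inequality bounds the required probability by $16m^2v/\epsilon^2$. Otherwise the bound $4m^2v/\epsilon$ is trivial. □

**Lemma 4.2** *Put $\Delta_k=d(T(\widehat P_k),T(\overline P_k))$. If $\mathbf P\{\Delta_k>\epsilon\}=O(v_k)$ for every $\epsilon>0$, then $\Delta_k\to0$ a.s.*

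**Proof.** Since $v_{k+1}\le v_k-\sigma_{k+1}v_k+\sigma_{k+1}^2$, the series $\sum\sigma_{k+1}v_k$ converges. Hence

$$\sum_k\sigma_{k+1}\mathbf 1\{\Delta_k>\epsilon\}<\infty\quad\text{a.s.}$$

Choose $u>0$ with $2\omega(2u)<\epsilon$. If $\Delta_k>2\epsilon$, then $\Delta_l>\epsilon$ for all $l\ge k$ with $\sigma_{k+1}+\dots+\sigma_l\le u$. These indices contribute more than $u$ to the tail of the last series. This is possible for only finitely many $k$. □

The next lemma is a variant of the renorming arguments of [11], [4].

**Lemma 4.3** *Under (C), $T$ has a Lyapunov function.*

**Proof.** Let $r_i$ be independent symmetric signs. Let $h_i\in E_0$ depend on $r_1,\dots,r_{i-1}$, with $|h_i|\le1$. Write $h_i=(A_i^+-A_i^-)/2$ with $A_i^\pm\in\mathcal P_0$, and draw $\xi^i$ from $A_i^{r_i}$. Given the past, $\xi^i$ has distribution $Q_i=(A_i^++A_i^-)/2$. Given all the signs, $\delta_{\xi^i}-Q_i$ has mean $r_ih_i$. By Jensen's inequality,

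$$\mathbf E\Big\|\frac1m\sum_{i\le m}r_ih_i\Big\|_{\mathcal G}\le\gamma_m^*. \tag{17}$$

Let $W$ be convex, even and 1-Lipschitz for $\|\cdot\|_{\mathcal G}$ on $E_0$. Define

$$S_mW(y)=\sup_{|h|\le1/m}\frac{W(y+h)+W(y-h)}2,\qquad \mathcal A_mW=\frac1m\sum_{i=0}^{m-1}S_m^iW.$$

Both operations preserve these three properties. The iterate $S_m^iW(y)$ is the supremum of $\mathbf EW(y+m^{-1}\sum_{l\le i}r_lh_l)$ over sequences $h_l$ as above. By (17), $W\le S_m^iW\le W+\gamma_m^*$ for $i\le m$. Consequently

$$W\le\mathcal A_mW\le W+\gamma_m^*,\qquad S_m\mathcal A_mW\le\frac1m\sum_{i=1}^mS_m^iW\le\mathcal A_mW+\frac{\gamma_m^*}m. \tag{18}$$

Choose $1=m_0<m_1<\cdots$ with $\gamma_{m_j}^*\le2^{-j}/m_{j-1}$. For $i\ge1$ put

$$W_i=\lim_{j\to\infty}\mathcal A_{m_j}\cdots\mathcal A_{m_i}\|\cdot\|_{\mathcal G}.$$

Then $0\le W_i-\|\cdot\|_{\mathcal G}\le2^{1-i}$. For $j\ge i$, the limit exceeds its $j$-th approximation by at most $2^{-j}/m_j$. So (18) gives $S_{m_j}W_i\le W_i+2^{1-j}/m_j$. A second difference of $W_i$ is convex in $h$ and vanishes at $h=0$, whence

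$$W_i(y+h)+W_i(y-h)-2W_i(y)\le2^{2-j}|h|\qquad(|h|\le1/m_j,\ j\ge i).$$

Set $V=\sum_{i\ge1}2^{-i}(W_i-W_i(0))$. This function is convex, even and 1-Lipschitz, and $V(0)=0$, so $V\ge0$. Use the last bound for $i\le j$ and the Lipschitz bound for $i>j$. The second differences of $V$ are then at most $6\cdot2^{-j}|h|$ for $|h|\le1/m_j$, which is (11). Finally, $\|y\|_{\mathcal G}\le2^iV(y)+2^{1-i}$ for every $i$, which gives (12). □

### Proof of Theorem 2.1

Clearly (b) implies (a).

**(c) implies (b) in regime I.** Fix $\epsilon>0$, and choose $u\in(0,1)$ with $2\omega(6u)<\epsilon$. Let $l=l(k)$ be the last index with $\Lambda_l\le u$. Then $l\to\infty$ and

$$\sum_{s=l+1}^k\sigma_s\le1+\log(1/u).$$

Put $Q=P_{l+1}$. Since $\rho_s=o(\sigma_s)$, for large $k$ we have

$$|P_s-Q|\le u\quad(l<s\le k),\qquad|\overline P_k-Q|\le3u. \tag{19}$$

For $l<s\le k$, couple $\theta^s$ maximally with a draw $\xi^s$ from $Q$. For $s\le l$, take additional independent draws from $Q$. Given $Q$, all the $\xi^s$ are i.i.d.

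By Chebyshev's inequality for martingale sums,

$$\sum_{s>l}\lambda_{sk}\mathbf 1\{\xi^s\ne\theta^s\}\le2u$$

except with probability at most $v_k/u^2$. On this event, $|\widehat P_k-\sum_s\lambda_{sk}\delta_{\xi^s}|\le6u$. Lemma 4.1 now gives $\mathbf P\{\Delta_k>2\epsilon\}\le(C_\epsilon+u^{-2})v_k$, and Lemma 4.2 proves (3).

**(c) implies (b) in regimes II and III.** Divide time into consecutive blocks of a fixed length $m$, with $m=1$ in regime III. Let $Q_k$ be the distribution $P_s$ at the first index $s$ of the block containing $k$. Couple $\theta^k$ maximally with a draw $\xi^k$ from $Q_k$. Form $\widehat Q_k$ and $\overline Q_k$ from $\xi^k$ and $Q_k$ by (2).

In both regimes $|P_k-Q_k|\to0$. Together with the scalar law this gives

$$|\widehat P_k-\widehat Q_k|\to0,\qquad|\overline P_k-\overline Q_k|\to0\quad\text{a.s.}$$

By (7), it remains to bound $\limsup_k d(T(\widehat Q_k),T(\overline Q_k))$. For this only the joint distribution of the pairs $(Q_k,\xi^k)$ matters.

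Every probability kernel into a standard Borel space can be realized as a measurable function of its argument and an independent uniform variable (see [9]). We may therefore realize the sequence as follows. The distribution used in block $j$ is a function of the earlier blocks and a uniform variable $U_j$. Further,

$$\xi^k=\psi(Q_k,U_k^{r_k}),\qquad\widetilde\xi^k=\psi(Q_k,U_k^{-r_k}),$$

where $\psi(Q,\cdot)$ maps the uniform distribution to $Q$. The uniform variables $U_j$, $U_k^\pm$ and the symmetric signs $r_k$ are all independent.

Given the whole sequence $(Q_k,\xi^k)$, the copies $\widetilde\xi^k$ are independent with distributions $Q_k$. Let $\widetilde Q_k$ be their weighted empirical measure. Lemmas 4.1 and 4.2 give

$$d(T(\widetilde Q_k),T(\overline Q_k))\to0\quad\text{a.s.} \tag{20}$$

Now fix all the uniform variables. The difference $y_k=\widehat Q_k-\widetilde Q_k$ satisfies

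$$y_k=(1-\sigma_k)y_{k-1}+\sigma_kr_kh_k,\qquad h_k=\delta_{\psi(Q_k,U_k^+)}-\delta_{\psi(Q_k,U_k^-)}.$$

Here $h_k$ depends only on the signs of earlier blocks. Each $y_k$ depends on finitely many signs, so no question of measurability arises.

In regime III take $V$ from Lemma 4.3. Split $V(y_k)$ into its even and odd parts in $r_k$. Convexity and (11) give

$$V(y_k)\le(1-\sigma_k)V(y_{k-1})+\sigma_k\big(o(1)+r_kc_k\big),$$

where $c_k$ depends only on earlier signs and $|c_k|\le2$. By the scalar law, $V(y_k)\to0$ for almost all signs. By (12), $d(T(\widehat Q_k),T(\widetilde Q_k))\to0$.

In regime II let $B_j$ be the $j$-th block, and put $\sigma_j'=1-\prod_{s\in B_j}(1-\sigma_s)$. Then

$$y_{jm}=(1-\sigma_j')y_{(j-1)m}+\sigma_j'Z_j,\qquad Z_j=\sum_{s\in B_j}w_sr_sh_s,\qquad w_s=\lambda_{s,jm}/\sigma_j'.$$

By (6), $w_s\to1/m$, $\sum\sigma_j'=\infty$ and $\sum(\sigma_j')^2<\infty$. Given the earlier signs, $Z_j/2$ is the deviation of $\sum_{s\in B_j}w_s\delta_{\xi^s}$ from its mean, and the $\xi^s$ are independent and range over a finite set. Apply (16) on this set to the identity map with the pseudometric $\frac12\|\cdot\|_{\mathcal G}$. For every $n$ we obtain

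$$\mathbf E\{\|Z_j\|_{\mathcal G}\mid\text{earlier signs}\}\le4\gamma_n+4n^2\sum_{s\in B_j}w_s^2 .$$

The scalar law with steps $\sigma_j'$, together with $|y_k-y_{k-1}|\to0$, yields

$$\limsup_k\|y_k\|_{\mathcal G}\le4\gamma_n+4n^2/m$$

for almost all signs. Given $\epsilon>0$, choose $n$ and then $m$ so large that $\mathcal G$-continuity gives $\limsup_k d(T(\widehat Q_k),T(\widetilde Q_k))\le\epsilon$.

In both regimes the final assertion about $T$ is a Borel event. By Fubini's theorem it holds almost surely. Combining it with (20), and letting $\epsilon\to0$ in regime II, proves (3).

**(a) implies (c).** We proceed in four steps.

*Step 1: uniform consistency.* Let $e_k$ be the infimum, over estimators, of the supremum of $\mathbf E\,d(\tau_k,T(\overline P_k))$ over admissible processes. We show that $e_k\to0$.

Take the estimators from (a) and fix $\epsilon>0$. There are an index $l$ and an admissible process $(P_s^0,\theta_0^s)$ with the following property: every admissible process whose first $l$ pairs $(P_s,\theta^s)$ have the same joint distribution has mean error at most $\epsilon$ at all times $k>l$.

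Indeed, otherwise we could repeatedly extend an initial segment up to a time at which the mean error exceeds $\epsilon$. Admissibility is determined by the finite dimensional distributions of the pairs. Kolmogorov's extension theorem would thus give an admissible process contradicting (a).

Given any admissible process, simulate this initial segment independently and use it in place of the first $l$ observations. Put $u_s=1$ for $s\le l$, and $u_{s+1}=u_s(1-\rho_s/2)$ for $s\ge l$. At each time $s>l$, replace the observation with probability $u_s$ by a draw from $P_l^0$. For $s\ge l$ the modified process has conditional distributions $P_s'=u_sP_l^0+(1-u_s)P_s$, and

$$|P_{s+1}'-P_s'|\le2(u_s-u_{s+1})+(1-u_s)\rho_s=\rho_s.$$

So it is admissible. In all three regimes $\sum\rho_s=\infty$, hence $u_s\to0$ and

$$|\overline{P'}_k-\overline P_k|\le2\sum_s\lambda_{sk}u_s\to0.$$

Applying $\tau_k$ to the modified observations and using (7), we get $\limsup e_k\le\epsilon$.

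*Step 2: two explanations of the same observations.* Suppose that two admissible processes are defined on one space, each with its own flow, and that their first $k$ observations coincide except with probability $\delta$. Apply the same estimator to both. The triangle inequality gives

$$\mathbf E\,d\big(T(\overline P_k),T(\overline{P'}_k)\big)\le2e_k+\delta. \tag{21}$$

Below, processes are specified up to time $k$ and are continued with a constant conditional distribution.

Let $\xi^1,\dots,\xi^N$ be i.i.d. with distribution $P$ and empirical measure $L_N$, where $N\ge k$. Sample $k$ indices without replacement and $k$ indices with replacement, coupled so that the two lists coincide except with probability at most $k^2/N$. The first list gives i.i.d. observations from $P$. If all the $\xi^i$ are included in $\mathcal F_0$, the second gives observations with conditional distribution $L_N$. By (21),

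$$a_N\le2e_k+k^2/N.$$

This proves (A) in all regimes and finishes regime I.

*Step 3: an admissible transition.* In regimes II and III we build a process that first samples from given distributions $Q_s$, then returns to $\delta_o$, and finally moves toward a measure $R$ chosen after the first phase.

Choose $\kappa\in(0,1)$ so that for all large $s$ we have $8\kappa\sigma_s\le\rho_s$ in regime II, and $8\kappa\sigma_s+2\kappa\le\rho_s$ in regime III. Fix $\eta\in(0,1)$. Define on $[0,1]$

$$p(u)=\kappa\big(1-|2+\log(u/u_0)|\big)^+,\qquad q(u)=\min\{1,\kappa\log^+(u/u_0)\},$$

with $p(0)=q(0)=0$. Take $u_0\in(0,1)$ so small that $\int_0^1q>1-\eta$. Let $0<t<\min\{\int_0^1p,\ 1-\eta\}$.

The sums $\sum_s\lambda_{sk}p(\Lambda_{s-1})$ and $\sum_s\lambda_{sk}q(\Lambda_{s-1})$ are Riemann sums for these integrals. So for large $k$ we can multiply $p(\Lambda_{s-1})$ and $q(\Lambda_{s-1})$ by two constants, each at most 1, to obtain numbers $p_s$ and $q_s$ with

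$$\sum_s\lambda_{sk}p_s=t,\qquad\sum_s\lambda_{sk}q_s=1-\eta-t.$$

There is an index $l<k$ such that $q_s=0$ for $s\le l$ and $p_s=0$ for $s>l$. For predictable $Q_s$ and $\mathcal F_l$-measurable $R$, put

$$P_s=\delta_o+p_s(Q_s-\delta_o)+q_s(R-\delta_o). \tag{22}$$

An observation is generated by first choosing, with independent randomization, one of the components $\delta_o$, $Q_s$, $R$. With $w_s=\lambda_{sk}p_s/t$ we have

$$\overline P_k=\eta\delta_o+t\sum_{s\le l}w_sQ_s+(1-\eta-t)R. \tag{23}$$

The increment $P_{s+1}-P_s$ vanishes unless $\Lambda_s>e^{-3}u_0$. For large $k$ this forces $s$ to be large, and then $\log(\Lambda_s/\Lambda_{s-1})\le2\sigma_s$. The functions $p$ and $q$ are $\kappa$-Lipschitz in $\log u$, and $p\le\kappa$. Therefore

$$|P_{s+1}-P_s|\le8\kappa\sigma_s+\kappa|Q_{s+1}-Q_s|.$$

Thus (22) is admissible for constant $Q_s$ in regime II, and for arbitrary $Q_s$ in regime III.

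*Step 4: linearization.* In regime II let $\mathcal E_N$ consist of the pairs $(L_N,P)$ with $P\in\mathcal P_0$. Use the two coupled samples of Step 2 in the first phase of (22). This gives one process with $Q_s=P$ and another with $Q_s=L_N$. In the first process, reveal all of $\xi^1,\dots,\xi^N$ at time $l$.

In both processes $R$ may now be any function of $L_N$, and the observations after time $l$ can be taken identical. There are finitely many values of $L_N$, so we can choose $R$ to approach the supremum defining $D_{\eta,t}(L_N,P)$. From (21) and (23),

$$\mathbf E\,D_{\eta,t}(L_N,P)\le2e_k+k^2/N.$$

This proves (13). By Theorem 2.3, $T$ is $\mathcal G$-continuous for a class with $\inf_N\gamma_N(\mathcal G)=0$. The sequence $N\gamma_N$ is subadditive, so $\gamma_N\to0$. This is (B).

In regime III, for each finite probability vector $w$, let $\mathcal E_w$ consist of the pairs

$$(\mu,\nu)=\Big(\sum_sw_s\delta_{\xi^s},\ \sum_sw_sQ_s\Big)$$

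obtained from processes $(Q_s,\xi^s)$ on finite probability spaces. Take the vector $w$ of Step 3. Use $\xi^s$ as the draw from $Q_s$ in (22), and choose $R$ as a function of $(\mu,\nu)$.

Now consider the *same observations* under a second flow, in which the entire finite process is included in $\mathcal F_0$. The conditional distributions are then given by (22) with $\delta_{\xi^s}$ in place of $Q_s$. Both processes are admissible. Hence (21) and (23) give

$$\mathbf E\,D_{\eta,t}(\mu,\nu)\le2e_k, \tag{24}$$

and Theorem 2.3 applies again.

It remains to pass from (14) to equal weights. Given $\epsilon>0$, take $w=(w_1,\dots,w_l)$ for which the supremum in (14) is at most $\epsilon$. Split $\{1,\dots,N\}$ into consecutive nonempty intervals of lengths $N_1,\dots,N_l$, with $N_s/N\to w_s$. Selecting one index from each interval turns a process of length $N$ into a process of length $l$. Averaging over all selections and using convexity of the seminorm gives

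$$\gamma_N^*(\mathcal G)\le\epsilon+2\sum_s|w_s-N_s/N|.$$

Thus $\gamma_N^*\to0$, which is (C). □

### Proofs of Corollaries 2.1 and 2.2

In regime I, (19) gives $|\overline P_k-P_k|\to0$. Corollary 2.1 follows from (7).

For Corollary 2.2, suppose first that $F^*$ is $\mathcal G$-continuous. Choose $L$ such that $|F^*(P)-F^*(Q)|\le\epsilon+L\|P-Q\|_{\mathcal G}$ on $\mathcal P_0$. On finitely supported signed measures define

$$\Psi(y)=\sup_{Q\in\mathcal P_0}\big[F^*(Q)-L\|y-Q\|_{\mathcal G}\big].$$

Since $F^*$ is concave, so is $\Psi$. It is $L$-Lipschitz for $\|\cdot\|_{\mathcal G}$, and $F^*\le\Psi\le F^*+\epsilon$ on $\mathcal P_0$.

At each $P\in\mathcal P_0$ choose a supergradient $\ell_P$ of $\Psi$, and set $h_P(\theta)=\Psi(P)+\ell_P(\delta_\theta-P)$. The family $\mathcal H=\{h_P\}$ is uniformly bounded. It satisfies $\inf_{h\in\mathcal H}Qh=\Psi(Q)$ on $\mathcal P_0$, and $\|\cdot\|_{\mathcal H}\le L\|\cdot\|_{\mathcal G}$ on $E_0$. So it is a class of the required type and satisfies (9).

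Conversely, let $\mathcal H_j$ satisfy (9) with $\epsilon=1/j$ and be bounded by $c_j>0$. The class $\mathcal G=\bigcup_j2^{-j}c_j^{-1}\mathcal H_j$ is of the same type, and

$$|F^*(P)-F^*(Q)|\le1/j+2^jc_j\|P-Q\|_{\mathcal G}$$

for all $j$. Hence $F^*$ is $\mathcal G$-continuous. Theorem 2.1 completes both directions. □

### Proof of Theorem 2.2

Statement (a) implies (C) by Theorem 2.1, and Lemma 4.3 then supplies a Lyapunov function. Conversely, the proof of (3) in regime III used only (A) and the properties of such a function. □

### Proof of Theorem 2.3

We first use the law of large numbers to construct convex sets of pairs on which $T$ changes little. This is close in spirit to Kalton's theorem [10] that a quasi-Banach space of type greater than one is locally convex. We then pass from pairs to their differences by a quantitative cancellation argument, in the manner of Rådström [12].

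*Step 1: convex sets of pairs.* Fix $j\ge1$ and put $\epsilon=8^{-j}/4$. Choose successively $\eta\in(0,1)$, $m$ and $n\ge2$ such that

$$2\omega(2\eta)\le\epsilon,\qquad4a_m\le\epsilon,\qquad2m^2/n\le\epsilon, \tag{25}$$

and such that (13) holds for $t=(1-\eta)/n$.

Call a pair in $\mathcal P_0^2$ *good* if $D_{\eta,t}(\mu,\nu)\le\epsilon/n$. Let $K_j$ be the convex hull of the good pairs. It is symmetric and contains all pairs $(R,R)$. We claim that

$$d(T(\mu),T(\nu))\le8^{-j}\qquad\text{for all }(\mu,\nu)\in K_j. \tag{26}$$

Represent $(\mu,\nu)$ as the mean of a random good pair with finitely many values. Take $n$ independent copies $(\mu_i,\nu_i)$, and let $\mu'$ and $\nu'$ be the arithmetic means of their components. By (16) and (25),

$$\mathbf E\,d(T(\mu'),T(\mu))+\mathbf E\,d(T(\nu'),T(\nu))\le2\epsilon.$$

In the measure $\eta\delta_o+t\sum_i\mu_i$, replace the $\mu_i$ by the $\nu_i$ one at a time. Each replacement changes $T$ by at most $\epsilon/n$. The initial and final measures are within $2\eta$ of $\mu'$ and $\nu'$, respectively. Hence

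$$d(T(\mu'),T(\nu'))\le\epsilon+2\omega(2\eta)\le2\epsilon,$$

and (26) follows. Since $K_j$ is convex and contains the diagonal, we also have

$$d\big(T(u\mu+(1-u)R),\ T(u\nu+(1-u)R)\big)\le8^{-j} \tag{27}$$

for all $(\mu,\nu)\in K_j$, $u\in[0,1]$ and $R\in\mathcal P_0$.

*Step 2: the class.* Let $\mathcal G$ consist of all functions $g$ with $|g|\le1$ such that

$$|(\mu-\nu)g|\le2^{-j}\qquad\text{for all }j\ge1\text{ and all }(\mu,\nu)\in K_j.$$

By (13) and Markov's inequality, for each $j$ there is a family $\mathcal E_i$ in which every pair lies in $K_j$ with probability at least $1-2^{-j}$. For these pairs

$$\mathbf E\|\mu-\nu\|_{\mathcal G}\le3\cdot2^{-j}, \tag{28}$$

which proves (14).

On finitely supported signed measures define

$$\pi(y)=\inf\Big\{|z|+\sum_j2^{-j}s_j:\ y=z+\sum_js_j(\mu_j-\nu_j),\ s_j\ge0,\ (\mu_j,\nu_j)\in K_j\Big\},$$

where the sums are finite. Convexity and symmetry of the sets $K_j$ make $\pi$ a seminorm. Every linear functional dominated by $\pi$ is integration against a member of $\mathcal G$. By the Hahn–Banach theorem, $\pi\le\|\cdot\|_{\mathcal G}$.

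*Step 3: continuity.* We show that for $P,Q\in\mathcal P_0$ and every integer $J\ge1$,

$$\|P-Q\|_{\mathcal G}<4^{-J}\quad\Longrightarrow\quad d(T(P),T(Q))\le2\omega(2^{2-J})+2^{-J}. \tag{29}$$

Take a decomposition of $P-Q$ whose cost in the definition of $\pi$ is below $4^{-J}$. Absorb the terms with $j\le J$ into $z$. Then $z$ has total mass zero and $|z|\le2^{1-J}$, while $s_j\le2^j$ for the remaining indices. Put

$$P'=\frac{P+z^-}{1+|z|/2},\qquad Q'=\frac{Q+z^+}{1+|z|/2}.$$

These probability measures are within $|z|$ of $P$ and $Q$. After dividing the $s_j$ by $1+|z|/2$, we have

$$P'-Q'=\sum_{j\in\mathcal J}s_j(\mu_j-\nu_j),\qquad0\le s_j\le2^j, \tag{30}$$

where $\mathcal J$ is a finite set of integers greater than $J$.

The measures $\mu_j$ and $\nu_j$ need not be components of $P'$ or $Q'$, so (27) does not apply directly. We therefore add a small reserve of each pair and use it repeatedly. Let $c=\sum_{j\in\mathcal J}2^{-j}\le2^{-J}$. For $u,x_j\in[0,1]$, consider the probability measure

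$$M=(1-c)\big((1-u)Q'+uP'\big)+\sum_{j\in\mathcal J}2^{-j}\big((1-x_j)\mu_j+x_j\nu_j\big).$$

Start with $u=0$ and all $x_j=0$. Increase $u$ to 1 at unit speed, and increase each $x_j$ at speed $2^j(1-c)s_j$. By (30), this motion leaves $M$ unchanged.

Whenever some $x_j$ reaches 1, reset it to 0. Simultaneous resets are performed one after another. A reset replaces the component $2^{-j}\nu_j$ of $M$ by $2^{-j}\mu_j$, so by (27) it changes $T(M)$ by at most $8^{-j}$. The coordinate $x_j$ is reset at most $2^js_j\le4^j$ times. The total change of $T(M)$ is therefore at most

$$\sum_{j>J}4^j8^{-j}=2^{-J}.$$

The initial and final measures are within $2c+|z|\le2^{2-J}$ of $Q$ and $P$, respectively. This proves (29), and hence $\mathcal G$-continuity. □

### Proof of Theorem 2.4

Suppose that $b_n=O(n^{-\alpha})$. Since $a_n\le b_n$, inequality (10) bounds $\omega(u)$ by a constant times a positive power of $u$.

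Repeat the preceding construction with $\eta=0$ and $t=1/n$. At level $j$, conditions (25) can be met with $m,n\le C_1^j$ for a constant $C_1$. The proof of (29) is unchanged, and (29) now gives the Hölder bound in (15).

Take a process of length $N$ on a finite probability space. Let $\mu$ be its empirical measure and $\nu$ the arithmetic mean of its conditional distributions. Append $(n-1)N$ draws from a measure $R$ chosen as a function of $(\mu,\nu)$. Apply the plug-in estimator under the two flows used for (24). This gives

$$\mathbf E\,D_{0,1/n}(\mu,\nu)\le2b_{nN}.$$

The pair therefore fails to be good with probability at most $8^{j+1}n\,b_{nN}$. For a suitable constant $C_2$, this is at most $2^{-j}$ whenever $N\ge C_2^j$. As in (28), $\gamma_N^*(\mathcal G)\le3\cdot2^{-j}$ for these $N$. So $\gamma_N^*$ decays polynomially, and (15) holds with a sufficiently small $\beta$.

Conversely, assume (15). Use the construction leading to (20), with blocks of length one. For fixed uniform variables, $\mathbf E\|y_n\|_{\mathcal G}\le2\gamma_n^*$. By (16), Jensen's inequality and Fubini's theorem,

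$$b_n\le2a_m+m^2/n+C(2\gamma_n^*)^\beta$$

for every $m$. Taking $m=\lceil n^{1/3}\rceil$ gives a polynomial rate. □
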